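# Optimal rates for monotone variational inequalities with one-sided Lipschitz mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study variational inequalities in real Hilbert spaces whose operator satisfies $0\le\langle Fx-Fy,x-y\rangle\le\mu\|x-y\|^2$. No continuity is assumed. If this holds on a convex set with nonempty interior containing the feasible set, and a solution exists, a projection method with an Armijo-type search converges strongly with residual $O(\ln N/N)$ after $N$ evaluations of $F$. For operators on the whole space with a given bound on their oscillation in a ball containing a solution, we prove that this rate is optimal among deterministic methods in infinite dimensions. For strongly monotone operators of this class with condition number at least $100$, accuracy $\varepsilon$ costs of the order of $\ln^2(1/\varepsilon)$ evaluations, so no deterministic method has a uniform linear rate. The lower bounds already hold for convex–concave functions that are smooth in each variable separately.

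**Keywords** Variational inequality · One-sided Lipschitz mapping · Projection-type method · Strong convergence · Oracle complexity

**Mathematics Subject Classification (2020)** 47H05 · 47J20 · 65K15 · 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $F$ be an $H$-valued mapping whose domain contains $C$. The variational inequality asks for $p\in C$ with

$$\langle Fp,x-p\rangle\ge0\quad\forall x\in C.\tag{1}$$

Its solutions form the set $Sol(C,F)$.

When $F$ is monotone and Lipschitz continuous, the cost of solving (1) is well understood. The extragradient method of Korpelevich [9], with averaging, reduces the gap function at the rate $1/N$ in $N$ evaluations [12]. Methods anchored in the manner of Halpern [4] attain this rate for the residual [2, 10, 24]; see also [3]. Under strong monotonicity the convergence is linear [22]. These rates are optimal [11, 15, 26].

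Line searches make it possible to drop Lipschitz continuity. Building on Iusem and Svaiter [6] and Solodov and Svaiter [20], Reich, Thong, Dong, Li and Dung [16] proved weak and strong convergence theorems, without rates, for a class of uniformly continuous pseudomonotone operators. Their search, like that of He [5], bounds only the scalar $\langle Fx-Fy,x-y\rangle$ and never tests $\|Fx-Fy\|$. For monotone $F$ it therefore ends after a uniformly bounded number of trials whenever

$$0\le\langle Fx-Fy,x-y\rangle\le\mu\|x-y\|^2.\tag{2}$$

For gradients on $H$, condition (2) is equivalent to Lipschitz continuity [1, Theorem 18.15]. In general it restricts only the symmetric part of the derivative, and $F$ need not even be locally Lipschitz. It holds in every monotone game on $H$ in which each loss has a uniformly Lipschitz gradient in its player's own strategy (Section 4). This leads to the following question: *can the one-sided condition (2) replace Lipschitz continuity in the quantitative theory, and at what price?*

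We show that the price is exactly one logarithm. Since every skew linear operator satisfies (2) with $\mu=0$, some measure of the size of $F$ is needed. Suppose that (2) holds on $H$, that the ball of radius $D$ about the starting point contains a solution, and that $F$ oscillates by at most $2LD$ on this ball, where $L\ge\mu$. For deterministic methods, with no restriction on the dimension, we prove the following up to absolute constants.

* The smallest residual that can be guaranteed after $N$ evaluations is, for large $N$,
$$\frac{(L+\mu\ln N)\,D}{N}.$$
* If $F$ is $\sigma$-strongly monotone, with $0<\sigma\le\mu/100$, and $0<\varepsilon\le1/4$, the number of evaluations needed to come within $\varepsilon D$ of the solution is
$$\frac1\sigma\Big(L+\mu\ln\frac{\mu}{\sigma\varepsilon}\Big)\ln\frac1\varepsilon .$$

The ball is essential. If the size of $F$ is controlled only on $C$, no rate better than $N^{-1/2}$ can be guaranteed, even when $\mu=0$.

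Other relaxations of Lipschitz continuity, such as Hölder continuity [12, 21], local Lipschitz continuity [14] and the $(L_0,L_1)$ condition [19], all bound $\|Fx-Fy\|$. To our knowledge, the complexity under (2) has not been determined before.

Several ingredients have earlier sources. In finite dimensions, the principle that bounded strain allows only logarithmic growth of rotation goes back to John [7] and Reimann [17]; we give a short dimension-free version. Our algorithm is a variable-step form of the anchored methods in [2, 10], with a tolerance in the search as in [13, 21]. Strong convergence of anchored methods for Lipschitz operators was proved in [25]. The main new step is the lower bound. It starts from the linear chains of [11, 26] and makes their coupling logarithmically stronger near a convex set of nonincreasing sequences.

Section 2 collects notation and known facts. Section 3 contains the algorithm and the upper and lower bounds. Section 4 gives examples, and Section 5 concludes.

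## 2 Preliminaries

We write $\mathbb B(a,r)$ for a closed ball, $P_C$ for the metric projection onto $C$, and $N_C(x)$ for the normal cone at $x\in C$. The mapping $P_C$ is nonexpansive, and $x=P_Cu$ if and only if $u-x\in N_C(x)$. If $F$ is monotone, then so is $F+N_C$.

**Definition 2.1** The *residual* of $x\in C$ is
$$\operatorname{res}(x)=\inf\{\|w\|:w\in Fx+N_C(x)\}.$$

For every $\lambda>0$ we have $\|x-P_C(x-\lambda Fx)\|\le\lambda\operatorname{res}(x)$, so the residual controls the stopping criterion of [16]. If $F$ is $\sigma$-strongly monotone and $p$ solves (1), then

$$\sigma\|x-p\|\le\operatorname{res}(x).\tag{3}$$

**Definition 2.2** Let $0\le\sigma\le\mu\le L$ and $L,D>0$. Problem (1), with a starting point $x_0\in C$, belongs to $\mathcal P(\sigma,\mu,L,D)$ if $F:H\to H$ satisfies
$$\sigma\|x-y\|^2\le\langle Fx-Fy,x-y\rangle\le\mu\|x-y\|^2\quad\forall x,y\in H,\tag{4}$$
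the ball $\mathbb B(x_0,D)$ contains a solution, and $\|Fx-Fy\|\le2LD$ for all $x,y$ in this ball.

A *deterministic method* knows $H$, $C$, $x_0$ and the parameters of the class. It evaluates $F$ at $N$ points, each an arbitrary function of the earlier answers, and then returns a point of $C$.

**Lemma 2.1** ([8, Chapter III]) *Let $F:C\to H$ be monotone and continuous. A point $p\in C$ solves (1) if and only if $\langle Fx,x-p\rangle\ge0$ for all $x\in C$. The solution set is closed and convex, and it is nonempty if $C$ is bounded.*

**Lemma 2.2** ([18]) *A monotone operator in $H$ is bounded on some neighborhood of each interior point of its domain.*

**Lemma 2.3** ([23]) *Let $a_n\ge0$ and $a_n\le(1-\alpha_n)a_{n-1}+\alpha_n\beta_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup\beta_n\le0$. Then $a_n\to0$.*

The *saddle operator* of a function $f(x,y)$ is $F=(\nabla_xf,-\nabla_yf)$.

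**Lemma 2.4** *Suppose that all the functions $f(\cdot,y)$ and $-f(x,\cdot)$ are $\sigma$-strongly convex, $\sigma\ge0$, and have $\mu$-Lipschitz gradients. Then the saddle operator satisfies (4).*

*Proof* Put $\Delta_g(u,v)=g(u)-g(v)-\langle\nabla g(v),u-v\rangle$. For $z=(x,y)$ and $z'=(x',y')$, expansion shows that $\langle Fz-Fz',z-z'\rangle$ equals
$$\Delta_{f(\cdot,y)}(x',x)+\Delta_{f(\cdot,y')}(x,x')+\Delta_{-f(x,\cdot)}(y',y)+\Delta_{-f(x',\cdot)}(y,y').$$
Each term lies between $\sigma/2$ and $\mu/2$ times the squared distance of its arguments. □

## 3 Main results

Sections 3.1 and 3.2 use the following hypotheses.

**Condition 3.1** *The set $C$ is closed and convex, and $Sol(C,F)\ne\emptyset$.*

**Condition 3.2** *The mapping $F$ is defined on a convex set $U\supset C$ and satisfies (2) for all $x,y\in U$.*

**Condition 3.3** *The set $U$ contains a ball $\mathbb B(a,\rho)$ on which $\|Fx-Fy\|\le2L\rho$, where $L,\rho>0$.*

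By Lemma 2.2, Condition 3.3 follows from Condition 3.2, for some ball and some $L$, whenever $U$ has an interior point.

### 3.1 Automatic continuity

**Lemma 3.1** *Assume Conditions 3.2 and 3.3, and let $R\ge\rho$. If $x,y\in U\cap\mathbb B(a,R)$, $0<t\le2R$ and $\|x-y\|\le t$, then*
$$\|Fx-Fy\|\le t\Big(L+16\mu\frac{R^2}{\rho^2}\log_2\frac{4R}t\Big).\tag{5}$$
*In particular, $F$ is uniformly continuous on bounded subsets of $U$.*

*Proof* Put $e(u,v)=\langle Fu-Fv,u-v\rangle$. For any four points of $U$,
$$\langle Fu-Fv,z-w\rangle+\langle Fz-Fw,u-v\rangle=e(u,w)+e(v,z)-e(u,z)-e(v,w).$$
For a ball $B\subset U$ of radius $r$, let $\Lambda(B)=\sup_{z,w\in B}\|Fz-Fw\|/(2r)$. Suppose that every point of $B$ is within distance $s$ of both $u$ and $v$. Take for $z,w$ the ends of a diameter of $B$ in the direction of $Fu-Fv$. The identity and (2) give
$$\|Fu-Fv\|\le\Lambda(B)\|u-v\|+\mu s^2/r.\tag{6}$$

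The balls $B_k=x+2^{-k}(\mathbb B(a,\rho)-x)$, $k\ge0$, lie in $U\cap\mathbb B(x,2^{1-k}R)$ and have radii $2^{-k}\rho$. Apply (6) with $B=B_k$, $u,v\in B_{k+1}$ and $s=3\cdot2^{-k}R$. This gives
$$\Lambda(B_{k+1})\le\Lambda(B_k)+9\mu R^2/\rho^2 .$$
Hence $\Lambda(B_k)\le L+9k\mu R^2/\rho^2$.

Now choose $k\ge0$ with $2^{-k}R<t\le2^{1-k}R$. Apply (6) to $x,y$ and $B_k$, with $s=2^{2-k}R$:
$$\|Fx-Fy\|\le t\big(L+9k\mu R^2/\rho^2\big)+16\mu tR/\rho .$$
Since $k+1\le\log_2(4R/t)$, inequality (5) follows. □

### 3.2 Strong convergence

The following method uses none of the constants in Conditions 3.2 and 3.3, and it evaluates $F$ only on $C$.

---

**Algorithm 1**

**Initialization:** Choose $x_0\in C$ and $\lambda_0,\eta>0$. Set $S_0=0$ and $w_0=0$.

**Iterative Steps:** For $n=1,2,\dots$, proceed as follows.

**Step 1.** For $\lambda_n=\lambda_{n-1},\ \lambda_{n-1}/2,\ \lambda_{n-1}/4,\dots$, compute
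$$S_n=S_{n-1}+\lambda_n,\qquad\alpha_n=\lambda_n/S_n,\qquad u_n=\alpha_nx_0+(1-\alpha_n)x_{n-1},$$
$$y_n=P_C(u_n-\alpha_nS_{n-1}w_{n-1}),\qquad x_n=P_C(u_n-\lambda_nFy_n).$$
Accept the first trial for which
$$\|Fx_n-Fy_n\|\le\max\Big\{\frac{\|x_n-y_n\|}{2\lambda_n},\ \frac\eta{n^2}\Big\}.\tag{7}$$

**Step 2.** Set $w_n=(u_n-x_n)/\lambda_n+Fx_n-Fy_n$.

---

The definition of $x_n$ gives $w_n\in Fx_n+N_C(x_n)$ for $n\ge1$. By Lemmas 3.1 and 2.1, the point $p=P_{Sol(C,F)}x_0$ is well defined. Fix any
$$D\ge\max\{\|x_0-p\|,\ \|x_0-a\|,\ \rho,\ \lambda_0\eta\},$$
and put
$$\gamma=2304\,\mu\frac{D^2}{\rho^2},\qquad K_n=L+2\gamma\log_2\Big(2+\frac{72D(L+\gamma)n^2}\eta\Big).$$

**Theorem 3.1** *Assume Conditions 3.1–3.3. Then Algorithm 1 is well defined, $x_n\to p$ in norm, and*
$$\operatorname{res}(x_n)\le\|w_n\|\le\frac{4D}n\max\{\lambda_0^{-1},4K_n\}=O\Big(\frac{\ln n}n\Big).\tag{8}$$
*The first $n$ iterations use at most $2n+2\log_2\max\{1,4\lambda_0K_n\}$ evaluations of $F$, and at most as many projections.*

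*Proof* Put $g_n=(u_n-x_n)/\lambda_n$ and $d_n=S_n(Fx_n-Fy_n)=S_n(w_n-g_n)$.

**Claim 1.** If the first $n$ iterations are defined, then
$$(S_n\|w_n\|-D)^2+3\sum_{k=1}^n\|d_k\|^2\le8D^2.\tag{9}$$
In particular, $S_n\|w_n\|\le4D$ and $\|d_n\|\le2D$.

Let
$$V_n=S_n^2\|w_n\|^2+2S_n\langle w_n,x_n-x_0\rangle,\qquad b_n=S_{n-1}w_{n-1}-S_ng_n .$$
From $x_n=u_n-\lambda_ng_n$ we obtain
$$S_n(x_n-x_{n-1})=-\lambda_n(x_{n-1}-x_0+S_ng_n),$$
$$S_{n-1}(x_n-x_{n-1})=-\lambda_n(x_n-x_0+S_ng_n).$$
Pairing the first identity with $w_{n-1}$ and the second with $w_n$ gives
$$V_{n-1}-V_n+\|d_n\|^2-\|b_n\|^2=\frac{2S_{n-1}S_n}{\lambda_n}\langle w_n-w_{n-1},x_n-x_{n-1}\rangle\ge0.$$
The last inequality uses monotonicity for $n\ge2$ and $S_0=0$ for $n=1$.

Since $x_n\in C$, nonexpansiveness gives $\|x_n-y_n\|\le\alpha_n\|b_n\|$. Also $S_n\eta\le n\lambda_0\eta\le nD$. Thus (7) implies $\|d_n\|\le\max\{\|b_n\|/2,D/n\}$, and so
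$$V_n\le V_{n-1}-3\|d_n\|^2+4D^2/n^2.$$
Summation yields $V_n+3\sum_{k\le n}\|d_k\|^2\le7D^2$. On the other hand, $\langle w_n,x_n-p\rangle\ge0$ gives $V_n\ge(S_n\|w_n\|-D)^2-D^2$. This proves (9).

**Claim 2.** If the first $n$ iterations are defined, then $\|x_n-p\|\le3D$ and
$$\|x_n-p\|^2\le(1-\alpha_n)\|x_{n-1}-p\|^2+2\alpha_n\langle x_0-p+d_n,x_n-p\rangle.\tag{10}$$

We have $x_n+\lambda_nw_n=u_n+\alpha_nd_n$ and $\langle w_n,x_n-p\rangle\ge0$. Therefore
$$\|x_n-p\|^2\le\big\langle(1-\alpha_n)(x_{n-1}-p)+\alpha_n(x_0-p+d_n),\,x_n-p\big\rangle.$$
The first assertion follows by induction, since $\|x_0-p+d_n\|\le3D$. The second follows from $2\langle u,v\rangle\le\|u\|^2+\|v\|^2$.

**Claim 3.** If the first $n-1$ iterations are defined, then every trial with $2\lambda_nK_n\le1$ is accepted.

Use Lemma 3.1 with $R=12D$, so that $16\mu R^2/\rho^2=\gamma$. We have $\|p-a\|\le2D$. Claims 1 and 2 give $\|u_n-p\|\le3D$ and $\|y_n-p\|\le7D$ for every trial. Taking $t=R$ in (5), we find $\|Fy_n-Fp\|\le RK_n$. As $p=P_C(p-\lambda_nFp)$,
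$$\|x_n-p\|\le\|u_n-p\|+\lambda_nRK_n\le9D.$$
Thus both trial points lie in $\mathbb B(a,R)$.

Put $z=1+3R(L+\gamma)n^2/\eta$ and $\tau=R/z^2$. Then
$$K_n=L+\gamma\log_2(4R/\tau)\le3z(L+\gamma).$$
If $\|x_n-y_n\|\ge\tau$, then (5) gives $\|Fx_n-Fy_n\|\le K_n\|x_n-y_n\|$. Otherwise it gives $\|Fx_n-Fy_n\|\le\tau K_n\le\eta/n^2$. In both cases (7) holds.

**Claim 4.** The assertions of the theorem hold.

By Claim 3 and induction, every search terminates and $\lambda_n\ge\min\{\lambda_0,1/(4K_n)\}$. Since $S_n\ge n\lambda_n$, Claim 1 gives (8). The first $n$ iterations contain $n+\log_2(\lambda_0/\lambda_n)$ trials, each with two evaluations and two projections.

For $x\in C$, monotonicity gives
$$\langle Fx,x-x_n\rangle\ge\langle w_n,x-x_n\rangle\to0 .$$
By Lemma 2.1, every weak cluster point of $\{x_n\}$ is a solution. Hence $\limsup\langle x_0-p,x_n-p\rangle\le0$. Moreover, $d_n\to0$ by (9), and $\sum\alpha_n=\infty$ because $\prod_{k=2}^n(1-\alpha_k)=S_1/S_n\to0$. Lemma 2.3 applied to (10) shows that $x_n\to p$. □

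### 3.3 Optimal rates

We now show that the logarithm cannot be removed. Let $e_1,e_2,\dots$ be the standard basis of $\ell_2$, let $x(i)$ denote the coordinates of $x$, and let $X_k=\operatorname{span}\{e_1,\dots,e_k\}$. Call an operator $F$ on $\ell_2\times\ell_2$ a *chain* if
$$F(X_k\times X_k)\subset X_{k+1}\times X_{k+1}\quad\text{for all }k.$$
A unitary operator $Q$ on $\ell_2$ acts on pairs componentwise. The next lemma is the usual resisting-oracle argument; compare [11].

**Lemma 3.2** *For every chain $F$ and every deterministic method with $N$ evaluations, there is a unitary $Q$ such that the output for $QFQ^{-1}$ lies in $Q(X_{3N+2}\times X_{3N+2})$.*

*Proof* Suppose that $Qe_1,\dots,Qe_{3n}$ have been fixed after $n$ queries. Choose two further orthonormal vectors so that both components of the next query lie in $QX_{3n+2}$, and then choose a third. By the chain property, these choices determine the answer, however $Q$ is completed. After $N$ queries, add two vectors for the output and complete the system to an orthonormal basis. □

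**Lemma 3.3** *Let $0<\sigma\le\mu/100$, $\mu\le L$ and $0<\varepsilon\le1/4$. Put*
$$K=\frac L5+\frac\mu{1000}\ln\frac{\sqrt{\mu/\sigma}}\varepsilon .$$
*There is a function $f$ on $H=\ell_2\times\ell_2$ satisfying the hypotheses of Lemma 2.4 whose saddle operator $F$ is a chain. With $C=H$ and starting point $0$, the problem belongs to $\mathcal P(\sigma,\mu,L,1)$, and its solution $z^*$ satisfies*
$$\operatorname{dist}(z^*,X_k\times X_k)\ge\sqrt{2\varepsilon}\,e^{-k\sigma/K}\quad\text{for all }k.\tag{11}$$

*Proof* Define $q\in(0,1)$ by $q^{-1}-q=2\sigma/K$, and put
$$\theta=\frac\mu{1000},\qquad s_0=\varepsilon\sqrt{\sigma/\mu},\qquad\delta=\sqrt{\varepsilon(1-q^2)}.$$
Since $1-q^2\le2\sigma/K\le10\sigma/\mu\le1/10$, we have
$$q\ge0.9,\qquad\delta^2/s_0\le10\sqrt{\sigma/\mu}\le1.\tag{12}$$

Let $T$ be the shift $Te_i=e_{i+1}$, and set $A=T-T^*$ and $E=I-qT$. Both have norm at most $2$, and $A$ is skew. Consider the closed convex set
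$$V=\{v\in\ell_2:\ \delta\ge v(1)\ge v(2)\ge\dots\ge0\}$$
and the convex function $\varphi(x)=\operatorname{dist}(x,V)^2$. Its gradient $2(x-P_Vx)$ is $2$-Lipschitz. With $c=\delta(K/q+50\theta)$, define
$$\psi(s)=\frac L5+\theta\ln\frac{1+s}{s_0+s},\qquad\Phi(x)=\sigma\|x\|^2+20\theta\varphi(x)+25\theta\|Ex\|^2-c\,x(1),$$
$$f(x,y)=\psi\big(\varphi(x)+\varphi(y)\big)\,\langle Ax,y\rangle+\Phi(x)-\Phi(y).$$
The coupling coefficient equals $\psi(0)=K$ on $V\times V$ and decreases logarithmically away from this set.

Throughout the proof we write
$$\xi=x-P_Vx,\qquad\zeta=y-P_Vy,\qquad m=s_0+\|\xi\|^2+\|\zeta\|^2,\qquad b=\langle Ax,y\rangle.$$
The function $\psi$ and its derivatives are evaluated at $\varphi(x)+\varphi(y)$, so $|\psi'|\le\theta/m$ and $|\psi''|\le\theta/m^2$. Since $f(x,y)=-f(y,x)$, the saddle operator is $F(x,y)=(G(x,y),G(y,x))$, where
$$G(x,y)=-\psi\,Ay+2\psi'b\,\xi+2\sigma x+40\theta\xi+50\theta E^*Ex-ce_1.\tag{13}$$

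**Claim 1.** For all $x,y,h\in\ell_2$,
$$|b|\le6m,\qquad\|Ay\|\le4\sqrt m,\qquad\frac{\langle Ah,y\rangle^2}m\le\frac\sigma\theta\|h\|^2+50\|Eh\|^2.\tag{14}$$

For $v\in V$, telescoping gives $\|Av\|\le\|Av\|_1=v(1)+2v(2)\le3\delta$. Therefore
$$|b|\le3\delta^2+3\delta(\|\xi\|+\|\zeta\|)+2\|\xi\|\|\zeta\|,\qquad\|Ay\|\le3\delta+2\|\zeta\|.$$
Together with $\delta^2\le s_0$, these imply the first two estimates.

For the third, note that $qA=E^*-E$ and $\|E^*h\|\le\|Eh\|$. Hence $\|Ah\|^2\le5\|Eh\|^2$. With the convention $h(0)=0$, we also have
$$h(i)^2\le\sum_{j=1}^i\big(h(j)^2-q^2h(j-1)^2\big)\le2\|h\|\|Eh\|.$$
Splitting $y=P_Vy+\zeta$ gives
$$|\langle Ah,y\rangle|\le3\delta\|h\|_\infty+\|\zeta\|\|Ah\|.$$
By (12),
$$\frac{\langle Ah,y\rangle^2}m\le360\sqrt{\sigma/\mu}\,\|h\|\|Eh\|+10\|Eh\|^2\le1000\frac\sigma\mu\|h\|^2+50\|Eh\|^2 .$$

**Claim 2.** The function $f$ satisfies the hypotheses of Lemma 2.4.

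Fix $y$, let $x$ move along a line with velocity $h$, and use dots for derivatives along this line. All the functions involved have locally Lipschitz first derivatives, so it suffices to bound second derivatives almost everywhere. For $\varphi=\varphi(x)$ we have
$$0\le\ddot\varphi\le2\|h\|^2,\qquad\dot\varphi^2\le2\varphi\ddot\varphi\le2m\ddot\varphi .$$
The inequality $\dot\varphi^2\le2\varphi\ddot\varphi$ expresses the convexity of $\sqrt\varphi$ where $\varphi>0$. Where $\varphi=0$, it holds because $\dot\varphi=0$.

Since $\dot b=\langle Ah,y\rangle$ is constant, the second derivative of the coupling term $\psi b$ is
$$\psi''\dot\varphi^2b+\psi'\ddot\varphi\,b+2\psi'\dot\varphi\,\dot b .$$
By (14), its absolute value is at most
$$12\theta\ddot\varphi+6\theta\ddot\varphi+\theta\,\frac{\dot\varphi^2+\dot b^2}m\le W:=20\theta\ddot\varphi+\sigma\|h\|^2+50\theta\|Eh\|^2 .$$
On the other hand, $\ddot\Phi=\sigma\|h\|^2+W$. Consequently,
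$$\sigma\|h\|^2\le\ddot f\le\sigma\|h\|^2+2W\le(3\sigma+480\theta)\|h\|^2\le\mu\|h\|^2 .$$
Thus $f(\cdot,y)$ is $\sigma$-strongly convex, and its gradient is $\mu$-Lipschitz [1, Theorem 18.15]. Antisymmetry gives the same for $-f(x,\cdot)$.

**Claim 3.** The oscillation of $F$ on the unit ball is at most $2L$.

Since $0\in V$, on this ball $\|\xi\|^2+\|\zeta\|^2\le1$, and so $m\le2$. By (14),
$$\psi\|Ay\|\le\frac{2L}5+4\theta\sqrt m\,\ln\frac2m\le\frac{2L}5+5\theta,\qquad\|2\psi'b\,\xi\|\le12\theta .$$
The fourth and fifth terms of (13) have norms at most $40\theta$ and $200\theta$. Hence
$$\|F(x,y)+c(e_1,e_1)\|\le2\sigma+\sqrt2\Big(\frac{2L}5+257\theta\Big)\le L .$$

**Claim 4.** The operator $F$ is a chain, and it has a zero in the unit ball satisfying (11).

Let $x\in X_k$. Setting all coordinates after the $k$-th to zero maps $V$ into itself and does not increase the distance to $x$. Thus $P_Vx\in X_k$. As $A$ and $E^*E$ are tridiagonal, (13) shows that $F$ is a chain.

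Let $g=(1,q,q^2,\dots)$. Then $\delta g\in V$, and
$$Ag=(q^{-1}-q)g-q^{-1}e_1,\qquad E^*Eg=e_1 .$$
The choices of $q$ and $c$ give $G(\delta g,\delta g)=0$. So $z^*=(\delta g,\delta g)$ is the solution, and $\|z^*\|^2=2\varepsilon\le1$. Its distance to $X_k\times X_k$ is $\sqrt{2\varepsilon}\,q^k$. Finally, $\ln(1/q)\le(q^{-1}-q)/2=\sigma/K$, which proves (11). □

**Theorem 3.2** *There are absolute constants $c_1,c_2,N_0>0$ with the following properties. Let $0\le\mu\le L$ and $L,D>0$.*

*(i) For $N\ge N_0$, the smallest residual that a deterministic method with $N$ evaluations can guarantee on $\mathcal P(0,\mu,L,D)$ lies between $c_1$ and $c_2$ times*
$$\frac{(L+\mu\ln N)\,D}N .$$

*(ii) Let $0<\sigma\le\mu/100$ and $0<\varepsilon\le1/4$. The smallest number of evaluations with which a deterministic method can guarantee distance at most $\varepsilon D$ to the solution on $\mathcal P(\sigma,\mu,L,D)$ lies between $c_1$ and $c_2$ times*
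$$\frac1\sigma\Big(L+\mu\ln\frac\mu{\sigma\varepsilon}\Big)\ln\frac1\varepsilon .$$

*The upper bounds hold for every $H$ and $C$, and are attained by Algorithm 1, with restarts in case (ii). The lower bounds hold for $C=H=\ell_2\times\ell_2$ and saddle operators of functions as in Lemma 2.4.*

*Proof* When $\sigma>0$, write $\kappa=\mu/\sigma$.

**Claim 1.** The upper bound in (i) holds.

Apply Theorem 3.1 with $a=x_0$, $\rho=D$, $\lambda_0=1/L$ and $\eta=LD$. Because $\mu\le L$, we have $K_n=O(L+\mu\ln n)$, and $n$ iterations cost $O(n)$ evaluations, with absolute constants. Now use (8).

**Claim 2.** The upper bound in (ii) holds.

Let $p$ be the solution, $z_0=x_0$ and $D_k=2^{-k}D$. Suppose that $z_k\in C$ and $\|z_k-p\|\le D_k$. Then $\mathbb B(z_k,D_k)\subset\mathbb B(x_0,3D)$. Lemma 3.1, with $R=3D$ and $t=2D_k$, shows that the problem with starting point $z_k$ belongs to $\mathcal P(\sigma,\mu,L_k,D_k)$, where
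$$L_k=L+144\mu(k+3).$$
By Claim 1 and (3), $N$ further evaluations produce a point $z_{k+1}$ with
$$\|z_{k+1}-p\|=O\Big(\frac{L_k+\mu\ln N}{\sigma N}\Big)D_k .$$
This is at most $D_{k+1}$ when $N$ is a sufficiently large absolute multiple of $(L_k+\mu\ln\kappa)/\sigma$. Summing these costs over $0\le k<\lceil\log_2(1/\varepsilon)\rceil$ proves the claim.

**Claim 3.** The lower bound in (ii) holds.

The scaling $F\mapsto DF(\cdot/D)$ lets us take $D=1$. Use the operator of Lemma 3.3 and the unitary operator of Lemma 3.2; conjugation preserves the class. Put
$$M=\frac K\sigma\ln\frac1\varepsilon\ge20\ln4 .$$
If $N\le M/8$, then $3N+2\le M/2$. By (11), the output is then at distance at least $\sqrt{2\varepsilon}\sqrt\varepsilon>\varepsilon$ from the solution. So more than $M/8$ evaluations are necessary. The claim follows because $K\ge(L+\mu\ln(\kappa/\varepsilon))/2000$.

**Claim 4.** The lower bound in (i) holds.

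Again let $D=1$, and let $N\ge2$. If $\mu>0$, apply Claim 3 with $\varepsilon=1/4$ and
$$\sigma=\frac{\mu\ln N}{32000N}.$$
Then $\kappa\ge\max\{100,\sqrt N\}$, so $K\ge\mu\ln N/4000$ and $N\le M/8$. By (3), the output has residual at least $\sigma/4$. This gives the term $\mu\ln N/N$.

For the term $L/N$, which is classical, put $k=3N+2$, $q=1-1/(2k)$ and $\delta=\sqrt{1-q^2}$. Define $E$ and $g$ as before, and take
$$f(x,y)=\tfrac L2\langle Ex-\delta e_1,y\rangle .$$
Its saddle operator is an $L$-Lipschitz chain with skew linear part, and it vanishes at the unit vector $(\delta g,0)$. For $x\in X_k$,
$$\|F(x,y)\|\ge\tfrac L2\|E(x-\delta g)\|\ge\tfrac L2(1-q)q^k\ge\frac L{8k}.$$
Apply Lemma 3.2 and take the larger of the two lower bounds. □

*Remark 3.1* For fixed parameters as in (ii) and large $N$, the optimal worst-case distance to the solution is $D\exp(-\Theta(\sqrt{N\sigma/\mu}))$. Thus no uniform linear rate exists. The lower bounds persist if the method also receives the values of $f$, because the choices in Lemma 3.2 determine those values too.

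### 3.4 The role of the ball

One might hope to bound the oscillation of $F$ only on the feasible set. This is not enough, even for affine operators.

**Theorem 3.3** *For each $N\ge1$ there is a closed convex subset $C$ of the unit ball of a separable Hilbert space with the following property. For every deterministic method with $N$ evaluations, there is a continuous affine $F$ that satisfies (2) with $\mu=0$ and has $\|Fx\|\le1$ on $C$, for which the output has residual at least $1/(8\sqrt{N+1})$.*

*Proof* Put $n=N+1$ and $\delta=n^{-1/2}$. Take an orthonormal basis $\{e_s\}$ indexed by the sequences $s$ of positive integers of length $1,\dots,n$. Let $v_s=\delta\sum_te_t$, where $t$ runs over the nonempty initial segments of $s$. Let $C$ be the closed convex hull of $0$ and all the $v_s$.

Define an affine map $G$ on $\mathbb R^n$ by
$$(G\xi)_i=\frac{\xi_{i+1}-\xi_{i-1}}{3\delta},\qquad\xi_0:=\delta,\quad\xi_{n+1}:=0 .$$
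Its linear part is skew, and $G(\delta,\dots,\delta)=(0,\dots,0,-1/3)$. Also $\|G\xi\|\le2/3$ whenever $\delta\ge\xi_1\ge\dots\ge\xi_n\ge0$.

Fix a small $\beta>0$. Let $z_1,\dots,z_N$ be the queries and $z_n$ the output, and let $s_0$ be the empty sequence. Once $z_i$ is known, extend $s_{i-1}$ by one term to $s_i$, and choose $u_i$ orthogonal to $z_1,\dots,z_i$ with $\|u_i-e_{s_i}\|\le\beta$. Bessel's inequality makes this possible, since there are infinitely many extensions.

Set $Qx=(\langle u_i,x\rangle)_{i=1}^n$ and $F=Q^*GQ$. Then (2) holds with $\mu=0$. The coordinates of $Qz_i$ vanish from the $i$-th on, so $Fz_i$ depends only on $u_1,\dots,u_i$. The construction is therefore consistent.

The map $Q$ is within $\beta\sqrt n$ of the map $x\mapsto(\langle e_{s_i},x\rangle)_i$, which sends $C$ to nonincreasing sequences in $[0,\delta]$. For $\beta$ small enough in terms of $n$, it follows that $\|Fx\|\le1$ on $C$. With $v=v_{s_n}$, it also follows that
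$$\langle Fv,z_n-v\rangle=\langle GQv,\,Qz_n-Qv\rangle\ge\delta/4,$$
because $(Qz_n)_n=0$ and $Qv$ is close to $(\delta,\dots,\delta)$. For $w\in Fz_n+N_C(z_n)$, monotonicity now gives $2\|w\|\ge\langle w,z_n-v\rangle\ge\delta/4$. □

These problems are solvable, by Lemma 2.1.

## 4 Illustrations

*Example 1* Let $J$ be the rotation of $\mathbb R^2$ through a right angle, and consider the classical spiral field $Fx=x+(\ln\|x\|)Jx$, with $F0=0$. For $x\ne0$,
$$\langle F'(x)h,h\rangle=\|h\|^2+\frac{\langle x,h\rangle\langle Jx,h\rangle}{\|x\|^2}.$$
Thus (4) holds with $\sigma=1/2$ and $\mu=3/2$. Yet $F$ is not Lipschitz on any neighborhood of its zero, and the logarithm in (5) is attained.

*Example 2* Let $f$ be convex–concave on a product of Hilbert spaces, with $\nabla_xf$ $\mu$-Lipschitz in $x$ and $\nabla_yf$ $\mu$-Lipschitz in $y$. The usual analyses also require a Lipschitz constant for $\nabla_xf$ in $y$ and for $\nabla_yf$ in $x$. By Lemma 2.4 and Theorem 3.2, an oscillation bound on one ball can replace this constant. The optimal residual then changes from order $1/N$ to order $\ln N/N$.

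*Example 3* Consider a game on $H=H_1\times\dots\times H_m$ whose operator $F=(\nabla_{x_1}f_1,\dots,\nabla_{x_m}f_m)$ is monotone. Assume only that $F_i=\nabla_{x_i}f_i$ is $\mu_i$-Lipschitz in $x_i$. Then (2) holds with $\mu=\sum\mu_i$, so Theorem 3.1 applies whenever an equilibrium exists.

To prove this, fix $x,h\in H$ and define $G:\mathbb R^m\to\mathbb R^m$ by
$$G_i(t)=\langle F_i(x_1+t_1h_1,\dots,x_m+t_mh_m),h_i\rangle .$$
This map is monotone, hence locally bounded and almost everywhere continuous. Let $G^r$ be its mollification at radius $r$, and let $\mathbf 1=(1,\dots,1)$. The symmetric part of the Jacobian of $G^r$ is positive semidefinite, with diagonal entries at most $\mu_i\|h_i\|^2$. The sum of its entries is therefore at most $(\sum\sqrt{\mu_i}\|h_i\|)^2\le\mu\|h\|^2$. For $0<s\le1$, monotonicity and local boundedness give
$$\langle G(\mathbf 1)-G(0),\mathbf 1\rangle\le\langle G^r((1+s)\mathbf 1)-G^r(-s\mathbf 1),\mathbf 1\rangle+O(r/s)\le(1+2s)\mu\|h\|^2+O(r/s).$$
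The left side is $\langle F(x+h)-Fx,h\rangle$. Let $r\to0$ and then $s\to0$.

## 5 Conclusions

For monotone operators on a Hilbert space with controlled oscillation on a ball, the one-sided inequality tested by the line search of [16] can replace Lipschitz continuity. The optimal deterministic residual becomes $\ln N/N$, and in the strongly monotone range of Theorem 3.2 the cost grows as $\ln^2(1/\varepsilon)$. Our lower bounds concern deterministic methods in infinite dimensions, and our upper bounds use monotonicity. We leave open the corresponding questions for randomized methods and for pseudomonotone operators.
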